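# A Corrected Empirical Bernstein Inequality for Martingales: Short Proof and Application to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the empirical Bernstein inequality for martingales of Peel, Anthoine and Ralaivola [2013]. It cannot be proved at its stated strength, because it is false: on fair coin tosses it can fail with probability tending to one, whatever its numerical constants. We give a short, self-contained proof of a corrected inequality with the same variance estimator. The correction consists of a constant factor and an iterated logarithm, and we show that neither can be removed.

## 1 INTRODUCTION

An online learning algorithm can test each hypothesis on the next example before training on that example. The cumulative risk then exceeds the cumulative observed loss by a martingale $S_n$, and tail bounds on $S_n$ become risk bounds [Cesa-Bianchi and Gentile, 2008]. Peel et al. [2013] proposed testing each hypothesis on the next *two* examples, which yields an estimator $\hat V_n$ of the average conditional variance. Their main result (Theorem 2 there) asserts that, with probability at least $1-\delta$,

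$$S_n\le\sqrt{\beta_n\ln\frac2\delta}+\frac23\ln\frac2\delta,\qquad \beta_n=n\hat V_n+\sqrt{\frac n2\ln\frac2\delta}. \tag{1}$$

Our aim was a simpler proof of this statement. **We do not prove (1): we disprove it, and prove a corrected form instead.** In the setting used by the original argument, which includes all i.i.d. data, we obtain

$$S_n\le\frac32\sqrt{\beta_n\ln\frac{k(k+1)}\delta}+\frac23\ln\frac{k(k+1)}\delta,$$

where $\beta_n$ is unchanged and $k$ is the least positive integer with $\beta_n\ge 4^{-k}n$. The factor $3/2$ cannot be lowered below $\sqrt2$, and $k(k+1)$ cannot be replaced by a constant.

The shortest proofs we know of empirical Bernstein inequalities for martingales derive a supermartingale from one scalar inequality [Wintenberger, 2014, Fan et al., 2015, Howard et al., 2021]; see Orabona [2026] for a betting version. They measure variance by squared distances to a *predictable* centre, so they do not apply as stated to $\hat V_n$, whose centre is a future observation. Wang and Ramdas [2025] use differences within pairs, but their pairs are disjoint and their observations independent. Closest to our method are Delyon [2009] and Bercu and Touati [2019], who normalize a martingale by a combination of its total and predictable quadratic variations.

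What we add is a cancellation. Conditioned on the first of its two test points, a squared difference in $\hat V_n$ has mean exactly equal to the sum of the increments of these two variations. Charging each squared difference one step late therefore makes both unobservable variations telescope away. The proof needs neither Freedman's inequality, nor the Azuma-Hoeffding inequality, nor an inversion lemma, nor a separate concentration bound for $\hat V_n$. The original argument uses all four.

Section 2 fixes the setting and gives the counterexample. Section 3 proves the corrected inequality. Section 4 derives the corresponding risk bound for online learning.

## 2 PRELIMINARIES

We first introduce the notation and hypotheses, and then explain why (1) has to be modified.

### 2.1 Martingale and Instantaneous Variance Estimator

Let $Z_1,\dots,Z_{n+2}$ be random variables, $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $1\le t\le n$, let $f_t(z)\in[0,1]$ be a measurable function of $(Z_1,\dots,Z_t,z)$. Define

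$$X_t=f_t(Z_{t+1}),\quad X_t'=f_t(Z_{t+2}),\quad D_t=\mathbb E_tX_t-X_t,\quad Q_t=(X_t-X_t')^2,$$

$$S_n=\sum_{t=1}^nD_t,\qquad W_n=n\hat V_n=\frac12\sum_{t=1}^nQ_t.$$

Throughout, $0<\delta\le1$ and $L=\ln(2/\delta)$, so that $\beta_n=W_n+\sqrt{nL/2}$. We always have $S_n\le n$ and $W_n\le n/2$. We consider two hypotheses, each for all $1\le t\le n$:

* **(I)** $Z_{t+1}$ and $Z_{t+2}$ are conditionally independent given $\mathcal F_t$.
* **(E)** $Z_{t+1}$ and $Z_{t+2}$ have equal conditional laws given $\mathcal F_t$.

Both hold for i.i.d. data. Peel et al. [2013] assume (I) and equal *marginal* laws. However, their argument takes $Q_t/2$ to be conditionally unbiased for the variance of $X_t$, which relies on (E). We treat (I) with (E) in Theorem 1, and (I) alone in Proposition 2.

*Remark 1.* The two settings differ. Let $Z_1,Z_2,Z_4,Z_6,\dots$ be independent and uniform on $[0,1]$, and let $Z_t=Z_1$ for odd $t$. Then (I) holds and the marginals agree. For odd $t$, put $f_t(Z_1)=1/2$ and $f_t(z)=\mathbb 1\{z>1/2\}$ for $z\ne Z_1$. The conditional variance of $X_t$ is $1/4$, whereas $Q_t/2=1/8$ almost surely.

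### 2.2 A Counterexample to the Original Inequality

Three further steps of the original proof are invalid.

1. Its Lemma 3 treats the centred $Q_t$ as martingale differences, although the pairs overlap. For i.i.d. Bernoulli($p$) data and $f_t(z)=z$, consecutive terms have covariance $p(1-p)(1-2p)^2$.
2. A factor $\sqrt2$ is lost between its Equations (17) and (18).
3. The random quantity $\beta_n$ is substituted for the deterministic variance level in the inequality of Freedman [1975].

No change of constants repairs the last step.

**Proposition 1** (Failure of (1))**.** *Let the $Z_t$ be independent and uniform on $\{0,1\}$. One can choose $f_1,\dots,f_n$ for each $n$ so that, for every fixed $\delta$,*

$$\mathbb P\left[S_n\ge\tfrac12\sqrt{\beta_n\ln\ln n}\right]\to1\qquad(n\to\infty).$$

*Consequently $\mathbb P[S_n\le A\sqrt{\beta_n}+B]\to0$ for all constants $A,B$, even if they depend on $\delta$.*

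The proof is the classical block argument for the law of the iterated logarithm; see Balsubramani [2014] for finite-time forms of that law. It uses two standard facts about a simple symmetric random walk $T_m$:

* $\mathbb P[T_m\le-y\sqrt m]\le e^{-y^2/2}$ for $y>0$ [Hoeffding, 1963].
* $\mathbb P[T_m>y\sqrt m]\sim e^{-y^2/2}/(y\sqrt{2\pi})$ when $y\to\infty$ and $y^3/\sqrt m\to0$ [Feller, 1968, Section VII.6].

*Proof.* Let $n$ be large, $x=\sqrt{\ln\ln n}$ and $T_m=\sum_{t=1}^m(1-2Z_{t+1})$. Let $G$ be the event that $T_m\ge x\sqrt m$ for some $m\in[n^{2/3},n]$. Let $\tau$ be the first such $m$, with $\tau=n$ outside $G$. The event $\{t\le\tau\}$ is determined by $T_1,\dots,T_{t-1}$, hence belongs to $\mathcal F_t$. We may therefore take

$$f_t(z)=z\,\mathbb 1\{t\le\tau\}.$$

Then $S_n=T_\tau/2$. Since $\tau\ge n^{2/3}$, we also have $\beta_n\le\tau/2+\sqrt{nL/2}\le\tau$ for large $n$. Thus $S_n\ge\frac12x\sqrt{\beta_n}$ on $G$.

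To see that $\mathbb P[G]\to1$, put $m_j=100^j$ and let $J$ be the set of $j$ with $n^{2/3}\le m_{j-1}$ and $m_j\le n$. Then $|J|\sim\ln n/(3\ln100)$. The events

$$T_{m_j}-T_{m_{j-1}}>1.2\,x\sqrt{m_j},\qquad j\in J,$$

are independent. By the second fact with $y=1.2x/\sqrt{0.99}$, each has probability $(\ln n)^{-8/11+o(1)}$, uniformly in $j$. So at least one occurs, with probability tending to one. By the first fact, outside an event of probability at most $|J|(\ln n)^{-2}\to0$,

$$T_{m_{j-1}}>-2x\sqrt{m_{j-1}}=-0.2\,x\sqrt{m_j}\qquad\text{for all }j\in J.$$

Adding the two displays shows that $\mathbb P[G]\to1$. The last assertion follows because $\beta_n\ge\sqrt{nL/2}\to\infty$. □

## 3 CORRECTED EMPIRICAL BERNSTEIN INEQUALITY FOR MARTINGALES

This section proves the main result without using any outside concentration inequality. We begin with a scalar lemma. Its case $q=0$ is the computation of Bercu and Touati [2019, Lemma A.1], restricted to a half-line.

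**Lemma 1** (Scalar inequality)**.** *Let $0<\lambda<1$, $a=\lambda^2/(4-\lambda)$ and $\gamma=a/(1-\lambda)$. For $d\ge-1$ and $0\le q\le1$,*

$$\exp(\lambda d-ad^2-\gamma q)\le1+\lambda d+ad^2-aq.$$

*Proof.* Since $2a\le\lambda$, the polynomial $p=1+\lambda d+ad^2$ increases on $[-1,\infty)$. Hence $p-aq\ge1-\lambda>0$. Using $4a-\lambda^2=a\lambda$, we find that $\ln p-\lambda d+ad^2$ has derivative

$$\frac{ad\,\big(\lambda(1+d)+2ad^2\big)}{p},$$

which has the sign of $d$. This function vanishes at $0$, so $e^{\lambda d-ad^2}\le p$. Finally,

$$\frac{p}{p-aq}=1+\frac{aq}{p-aq}\le1+\gamma q\le e^{\gamma q}.\qquad\square$$

For $k\ge1$, put $\Lambda_k=\ln\big(k(k+1)/\delta\big)$. For $w>0$, write $\Lambda(w)=\Lambda_k$, where $k$ is the least positive integer with $w\ge4^{-k}n$.

**Theorem 1** (Corrected empirical Bernstein inequality)**.** *Assume (I) and (E). With probability at least $1-\delta$,*

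$$S_n\le\frac32\sqrt{\beta_n\Lambda(\beta_n)}+\frac23\Lambda(\beta_n), \tag{2}$$

*and, simultaneously for all $w\in(0,n]$ with $w\ge W_n$,*

$$S_n\le\frac32\sqrt{w\Lambda(w)}+\frac54\Lambda(w). \tag{3}$$

Inequality (2) is the counterpart of (1). Inequality (3) shows that the term $\sqrt{nL/2}$ in $\beta_n$ can be dropped at the price of a larger last constant. Both follow from a bound that is linear in $W_n$.

**Lemma 2.** *Assume (I) and (E). For all $u,x>0$,*

$$\mathbb P\left[S_n>\frac{W_n}{2u}+ux+\frac54x\right]\le e^{-x}.$$

*Proof.* Given $\mathcal F_{t+1}$, the value $X_t$ is known, and $X'_t$ has the law that $X_t$ had given $\mathcal F_t$. Therefore

$$P_t:=\mathbb E_{t+1}Q_t=D_t^2+\mathbb E_tD_t^2. \tag{4}$$

Set $Q_0=P_0=D_{n+1}=P_{n+1}=0$. Take $1/\lambda=u+5/4$, with $a,\gamma$ as in Lemma 1. For $1\le t\le n+1$, that lemma and $\mathbb E_tD_t=0$ give

$$\mathbb E_t\exp(\lambda D_t-aD_t^2-\gamma Q_{t-1})\le1+a\mathbb E_tD_t^2-aP_{t-1}\le\exp(a\mathbb E_tD_t^2-aP_{t-1}).$$

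The right side is $\mathcal F_t$-measurable. Dividing by it and using (4), we get

$$\mathbb E_t\exp\big(\lambda D_t-\gamma Q_{t-1}-a(P_t-P_{t-1})\big)\le1. \tag{5}$$

The exponential in (5) is $\mathcal F_{t+1}$-measurable, so the product of these exponentials over $1\le t\le n+1$ has expectation at most one. The $P_t$ telescope, leaving

$$\mathbb E\exp(\lambda S_n-2\gamma W_n)\le1. \tag{6}$$

By Markov's inequality, $S_n\le(2\gamma/\lambda)W_n+x/\lambda$ with probability at least $1-e^{-x}$. It remains to note that

$$\frac{2\gamma}\lambda=\frac{2\lambda}{(4-\lambda)(1-\lambda)}\le\frac{2\lambda}{4-5\lambda}=\frac1{2u}.\qquad\square$$

We now choose $u$ by the usual union bound over a geometric grid, known as peeling or stitching [see Howard et al., 2021].

*Proof.* (Theorem 1) Apply Lemma 2 with $x=\Lambda_k$ and $u=u_k=2^{-k}\sqrt{n/\Lambda_k}$. Since $\sum_{k\ge1}e^{-\Lambda_k}=\delta$, with probability at least $1-\delta$ we have

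$$S_n\le\frac{W_n}{2u_k}+u_k\Lambda_k+\frac54\Lambda_k\qquad\text{for all }k\ge1. \tag{7}$$

Given $w\in(0,n]$, take the $k$ that defines $\Lambda(w)$. Then $y=2^k\sqrt{w/n}$ lies in $[1,2]$, so

$$\frac w{2u_k}+u_k\Lambda_k=\Big(\frac y2+\frac1y\Big)\sqrt{w\Lambda_k}\le\frac32\sqrt{w\Lambda_k}. \tag{8}$$

This proves (3).

If $\beta_n>n$, then $L>n/2$, so the right side of (2) exceeds $n$ and (2) is trivial. Otherwise take $w=\beta_n$. Since $\Lambda_1=L$ and $\Lambda_{j+1}\le\Lambda_j+\ln3\le4\Lambda_j$, we have $\Lambda_k\le4^{k-1}L$. Hence

$$\frac{\beta_n-W_n}{2u_k}=\sqrt{\frac{4^{k-1}L\Lambda_k}{2}}\ge\frac{\Lambda_k}{\sqrt2}.$$

Subtracting this from (8) gives

$$\frac{W_n}{2u_k}+u_k\Lambda_k\le\frac32\sqrt{\beta_n\Lambda_k}-\frac{\Lambda_k}{\sqrt2}. \tag{9}$$

Now (2) follows from (7), because $5/4-1/\sqrt2<2/3$. □

*Remark 2* (Both corrections are needed). Since $\beta_n\ge\sqrt{nL/2}$, we have $\Lambda(\beta_n)=O(\ln\ln n)$ for fixed $\delta$. Proposition 1 shows that this order cannot be improved.

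For the leading constant, take fair bits and $f_t(z)=z$. Then $\beta_n/n\to1/4$ almost surely, and $2S_n/\sqrt n$ is asymptotically standard normal. Writing $\Phi$ for the normal distribution function, the failure probability of (1) tends to $1-\Phi(\sqrt L)$. This is about $0.0029$ for $\delta=0.001$, so (1) fails even for a fixed function. In the same example $\Lambda(\beta_n)\le\ln(6/\delta)$ eventually. If $3/2$ were replaced by $c>0$ in (2), the failure probability would thus be asymptotically at least

$$1-\Phi\big(c\sqrt{\ln(6/\delta)}\big)=\delta^{c^2/2+o(1)}\qquad(\delta\to0).$$

This forces $c\ge\sqrt2$.

*Remark 3* (Fixed variance level). For a deterministic $w>0$, Lemma 2 with $u=\sqrt{w/(2x)}$ gives

$$\mathbb P\left[S_n>\sqrt{2wx}+\tfrac54x,\ W_n\le w\right]\le e^{-x}.$$

This has the form and the leading constant of Freedman's inequality, with the observable $W_n$ in place of the sum of conditional variances.

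**Case of Unequal Conditional Laws.** The same cancellation works without (E), and so covers the hypotheses of Peel et al. [2013] exactly as they are printed. The variance term doubles, in agreement with Remark 1. We borrow the use of a predictable centre from Howard et al. [2021].

**Proposition 2.** *Assume only (I). With probability at least $1-\delta$,*

$$S_n\le\frac32\sqrt{2\beta_n\Lambda(\beta_n)}+\Lambda(\beta_n).$$

*Proof.* For $u>0$, put

$$\frac1\lambda=\sqrt2\,u+2,\qquad a=\frac{\lambda^2}{2(1-\lambda)},\qquad\gamma=\frac a{1-\lambda-a}.$$

Let $d\ge-1$, $q\in[0,1]$ and $p=1+\lambda d$. Then $p-aq\ge1-\lambda-a>0$. The function $\ln p-\lambda d+ad^2$ vanishes at $0$, and its derivative $2a\lambda d(1+d)/p$ has the sign of $d$. As in Lemma 1, it follows that

$$\exp(\lambda d-ad^2-\gamma q)\le1+\lambda d-aq.$$

Put $C_t=\mathbb E_tX_t'-X_t\in[-1,1]$ and $C_0=C_{n+1}=0$, so that $D_t=C_t-\mathbb E_tC_t$. By (I), $\mathbb E_{t+1}X'_t=\mathbb E_tX'_t$, and Jensen's inequality gives $\mathbb E_{t+1}Q_t\ge C_t^2$. Hence, for $1\le t\le n+1$,

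$$\mathbb E_t\exp(\lambda C_t-aC_t^2-\gamma Q_{t-1})\le\exp(\lambda\mathbb E_tC_t-aC_{t-1}^2).$$

This is (5) with $C_t^2$ in place of $P_t$, so (6) holds. Here

$$\frac{2\gamma}\lambda=\frac{2\lambda}{2-4\lambda+\lambda^2}\le\frac1{\sqrt2\,u}.$$

By Markov's inequality and the same union bound, with probability at least $1-\delta$,

$$S_n\le\sqrt2\Big(\frac{W_n}{2u_k}+u_k\Lambda_k\Big)+2\Lambda_k\qquad\text{for all }k\ge1.$$

If $\beta_n\le n$, the deterministic inequality (9) finishes the proof. If $\beta_n>n$, the claim is trivial as before. □

## 4 APPLICATION TO ONLINE LEARNING

We now return to the problem that motivated (1).

### 4.1 Online Learning and Its Variance Estimator

Let $z_1,\dots,z_n$ be i.i.d. with law $\mathcal D$. An online algorithm starts from a fixed $h_0$ and produces hypotheses $h_t$ that depend on $z_1,\dots,z_t$. For a loss $\ell(h,z)\in[0,1]$, let $R(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$ and

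$$\hat R_n=\frac1n\sum_{t=0}^{n-1}\ell(h_t,z_{t+1}),\qquad w_n=\frac12+\frac12\sum_{t=0}^{n-2}\big(\ell(h_t,z_{t+1})-\ell(h_t,z_{t+2})\big)^2.$$

The added $1/2$ accounts for $h_{n-1}$, which has only one test point in the sample.

The construction of Proposition 1 fits this setting, with $z_t=Z_{t+1}$, $\ell(h,z)=hz$ and $h_{t-1}=\mathbb 1\{t\le\tau\}$. The general risk bound of Peel et al. [2013, Theorem 3] therefore needs correcting too.

### 4.2 A Corrected Risk Bound

**Theorem 2** (Risk bound for online learning)**.** *With probability at least $1-\delta$,*

$$\frac1n\sum_{t=0}^{n-1}R(h_t)\le\hat R_n+\frac3{2n}\sqrt{w_n\Lambda(w_n)}+\frac5{4n}\Lambda(w_n). \tag{10}$$

*Proof.* Let $z_{n+1}$ be a further independent example. Take $Z_1$ constant, $Z_{t+1}=z_t$ and $f_t=\ell(h_{t-1},\cdot)$. Then (I) and (E) hold. Since $Q_n\le1$, we have $W_n\le w_n\le n$. Apply (3) with $w=w_n$. □

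The bound $\Lambda_k\le4^{k-1}L$ gives $w\Lambda(w)\le nL$ for $0<w\le n$. For fixed $\delta$, the deviation in (10) is thus always $O(n^{-1/2})$, the rate claimed by Peel et al. [2013]. When $w_n$ stays bounded, it is $O(\ln\ln n/n)$, which improves on their claimed $O(n^{-3/4})$.

**Case of a Convex Loss.** If the hypotheses lie in a convex set and $\ell$ is convex in $h$, Jensen's inequality shows that the right side of (10) also bounds the risk of $\frac1n\sum_{t<n}h_t$.

**Case of Pegasos.** With its projection step and regularization parameter $\rho$, Pegasos [Shalev-Shwartz et al., 2011] keeps its weight vectors in the ball of radius $1/\sqrt\rho$. For inputs of norm at most $M$, the hinge loss is then at most $1+M/\sqrt\rho$. Theorem 2 applies to the loss divided by this constant, where $\mathcal D$ is the law from which the algorithm draws its examples.

## 5 CONCLUSION AND OUTLOOKS

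Inequality (1) is false, but the estimator proposed with it does support an empirical Bernstein inequality. One scalar estimate and one telescoping product give the exponential bound (6), and a union bound does the rest. In Theorem 1 the iterated logarithm has the optimal worst-case order, and the leading constant is within 7% of the best possible.

We have not optimized the constant $5/4$ in Lemma 2. It would also be interesting to know whether the cancellation extends to estimators that test each hypothesis on more than two future examples.
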